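# Sharp Limits of Local Liftings for Distributed Koopman Forecasting of Coupled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatially distributed Koopman learning, each agent lifts its own field of view, and one matrix propagates the stacked liftings. This paper bounds what such models can forecast when the liftings are arbitrary, the readout is linear, and the state ranges over an open subset of $\mathbb R^q$. For disjoint views, we assume that the dynamics are *coupled*, an irreducibility condition on $H$ consecutive Jacobians. For smooth coupled dynamics, at most $q+2$ independent observables can be forecast exactly for $H$ steps. This number is attained, and outside a space of that dimension there is an error floor that no lifting removes. For analytic coupled dynamics and at least three agents, the state can be forecast to arbitrary accuracy for $H+2$ steps if and only if the dynamics are affine. With two agents, at most one scalar nonlinearity is possible, and we construct one. For overlapping views, a transversality condition gives a finite bound governed by the overlap. Generic nearest-neighbor Jacobians on strips of width $w\ge2$ are coupled once $H\ge w+2$.

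## I. Introduction

Predictive navigation requires forecasts of the obstacle field over the whole planning horizon. Extended dynamic mode decomposition (EDMD) supplies them by propagating a vector of observables linearly [2]. Under suitable assumptions, its finite-horizon forecasts converge as the dictionary and the dataset grow [3]. A poor centralized forecast can therefore be repaired by a richer lifting.

Azarbahram, Liu and Incremona [1] distribute this procedure over agents that each observe part of an occupancy grid. Each agent applies a lifting to its own cells, and a consensus iteration provably solves the least-squares problem for the stacked liftings. Subsystem-wise liftings also appear in [4], [5]. The experiments in [1] use three agents, $900$ cells and a horizon of $14$, and they report no gain from adding second and third powers of the pixels. This raises the question of how much *any* local lifting could gain.

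Several limits of Koopman modeling are known. Hauser and Hölz [6] bound the dictionary size needed for a given horizon from below. Shang et al. [7] and Heeg and Worthmann [8] show that exact linear models of controlled systems force an affine structure. Their inputs are free signals, whereas the neighbors of an agent follow the same autonomous dynamics as the agent itself. Peng et al. [9] show, for a structured separable model, that accurate node models need not give an accurate network model. These results do not bound the forecasts available from all local liftings and all matrices.

The closest mathematical antecedent is Chern's rank bound in web geometry [10]. It gives our count $q+2$ in the case of one cell per agent, one time step, smooth observables, and a Jacobian with no vanishing minor. Extensions to higher codimension [11] also assume general position, which fails for the sparse Jacobians of spatial dynamics.

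We prove the following.

1. For smooth coupled dynamics and disjoint views of any sizes, at most $q+2$ independent observables are forecast exactly. An error bound holds uniformly over all square-integrable local liftings (Theorem 1).
2. For analytic coupled dynamics and at least three disjoint views, the state is forecast to arbitrary accuracy only if the raw pixels and a constant already give an exact model. Two agents are an exception (Theorem 2).
3. For transversal views that cover each cell at most $r$ times, an exactly forecast observable is determined by its derivatives up to order $2r$ at one point (Theorem 3).

The second result is the main one. It applies at horizon $14$ to a $30\times30$ grid cut into three strips. Counting leading Taylor terms is the classical method of web geometry [10]. The commutation argument in Lemma 2 comes from the theory of centers of higher-degree forms [12], and Lemma 1 follows the usual derivation of Korn's inequality from Nečas's inequality [13].

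Section II states the problem, Section III proves the bounds, Section IV treats the grid and the extremal systems, and Section V concludes.

*Notations and definitions.* For $V\subseteq\{1,\dots,q\}$, the subvector of $x$ indexed by $V$ is $x_V$, and $\partial^V=\prod_{a\in V}\partial/\partial x_a$. The standard basis vectors are $\mathbf e_a$, and $f^h$ is the $h$-th iterate of $f$. The $s$-jet of a function at a point lists its derivatives of order at most $s$ there. The norm of the Sobolev space $W^{t,2}(B)$ is $\|\cdot\|_t$, so $\|\cdot\|_0$ is the $L^2(B)$ norm. Distances between functions are taken in $L^2(B)$.

## II. Preliminaries and Problem Statement

### A. Koopman models with local liftings

Let $\mathcal X\subseteq\mathbb R^q$ be open and connected, and consider

$$x(k+1)=f(x(k)),\qquad f:\mathcal X\to\mathcal X\ \text{of class } C^\infty .$$

The Koopman operator is $\mathcal Kg=g\circ f$. There are $p\ge2$ agents. Agent $i$ observes a set $V_i$ of $q_i\ge1$ cells, called its *view*. The views cover $\{1,\dots,q\}$. They are disjoint except in Lemma 1 and Section III-C.

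A *local lifting* is any locally square-integrable map $\Phi_i(x_{V_i})\in\mathbb R^{n_i}$. As in [1], the liftings are stacked into $\Phi(x)\in\mathbb R^n$ and propagated by a matrix $K$. With a readout matrix $C$, the $h$-step forecast is

$$CK^h\Phi(x).\tag{1}$$

We call a function *additive* if it has the form $\sum_i g_i(x_{V_i})$ with locally square-integrable $g_i$. Every observable $c^\top\Phi$ is additive, and so is every component of (1), however $K$ was learned.

### B. Coupled trajectories

Let $\Pi_i$ be the coordinate projection onto $V_i$. A subspace of $\mathbb C^q$ is *split* if it is invariant under every $\Pi_i$.

**Definition 1.** A sequence of invertible matrices $A_1,\dots,A_H$, $H\ge1$, is *coupled* if the only subspaces $U\subseteq\mathbb C^q$ for which

$$U,\quad A_1U,\quad A_2A_1U,\quad\dots,\quad A_H\cdots A_1U$$

are all split are $\{0\}$ and $\mathbb C^q$. A trajectory $x(0),\dots,x(H)$ is coupled if its Jacobians $A_k=Df(x(k-1))$ are.

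For example, with one cell per agent, a single invertible matrix with nonzero diagonal and strongly connected graph is coupled. Section IV-A treats large views.

For a trajectory with invertible Jacobians, put $J_0=I$ and

$$J_h=A_H\cdots A_{H-h+1},\qquad P_{h,i}=J_h\Pi_iJ_h^{-1},\qquad E_{h,i}=P_{h,i}\mathbb R^q .$$

The trajectory is coupled exactly when the $P_{h,i}$, $0\le h\le H$, have no nontrivial common invariant subspace in $\mathbb C^q$. By Burnside's theorem, this means that they generate the full complex matrix algebra. In particular, coupling is an open condition.

### C. Problem statement

We ask which observables, and in particular which states, can be forecast by (1). For general observables we compare forecasts on a common target region.

**Assumption 1.** The set $\Omega$ is a bounded domain with $\overline\Omega\subset\mathcal X$. The map $f^H$ is a diffeomorphism from a neighborhood of $\overline\Omega$ onto its image, and $B=f^H(\Omega)$ has Lipschitz boundary.

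Near $\overline B$, write $f^{-h}=f^{H-h}\circ(f^H)^{-1}$. For an additive $g$, define

$$\mathcal E(g)^2=\sum_{h=1}^H\ \inf_{\hat g\ \text{additive}}\ \|g-\hat g\circ f^{-h}\|_0^2 .\tag{2}$$

The $h$-th term bounds from below the squared error of every model (1) that forecasts $g$ from the state $h$ steps earlier. If one trajectory is coupled, then a small ball $\Omega$ around its initial point satisfies Assumption 1, and all trajectories from $\overline\Omega$ are coupled.

## III. Main Results

### A. The number of forecastable observables

Let $\mathcal N$ be the family of minimal sets of cells contained in no view. For disjoint views, these are the pairs of cells belonging to different agents. Additive functions satisfy $\partial^\sigma g=0$ for all $\sigma\in\mathcal N$, in the sense of distributions. For polynomials the converse also holds.

Given a trajectory with invertible Jacobians, let $\mathcal P_d$ be the space of real homogeneous polynomials $P$ of degree $d$ such that $P(J_h\,\cdot)$ is additive for $0\le h\le H$. Under Assumption 1, we write $J_h(x)$ and $\mathcal P_d(x)$ for the trajectory from $\overline\Omega$ that ends at $x\in\overline B$. Set

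$$D_{h,\sigma}g=[\partial^\sigma(g\circ f^h)]\circ f^{-h},$$

$$\mathcal F=\{g\in L^2(B): D_{h,\sigma}g=0\ \text{ for } 0\le h\le H,\ \sigma\in\mathcal N\}.$$

The first lemma reduces the forecasting problem to the spaces $\mathcal P_d$.

**Lemma 1.** *Let Assumption 1 hold, with possibly overlapping views. Suppose that $\mathcal P_{s+1}(x)=\{0\}$ for all $x\in\overline B$. Then the elements of $\mathcal F$ are smooth and are determined by their $s$-jet at any $x\in B$, and*

$$\dim\mathcal F\le\sum_{d=0}^s\dim\mathcal P_d(x).$$

*Moreover, there is $\gamma>0$ such that*

$$\mathcal E(g)\ge\gamma\operatorname{dist}(g,\mathcal F)\quad\text{for every additive } g.\tag{3}$$

*Proof.* The operator $D_{h,\sigma}$ has order $|\sigma|$ and principal symbol $\prod_{a\in\sigma}(J_h(x)^\top\xi)_a$. Let $\mathcal I(x)\subset\mathbb R[\xi]$ be the ideal generated by these symbols. Under the nondegenerate pairing $(Q,P)\mapsto Q(\partial)P$ of forms of degree $d$, the annihilator of $\mathcal I(x)_d$ is $\mathcal P_d(x)$. Hence $\mathcal I(x)$ contains every monomial of degree $s+1$.

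A smooth family of surjective linear maps has a smooth right inverse. We can therefore express these monomials through the symbols with coefficients that are smooth near $\overline B$. This gives

$$\partial^\alpha=\sum_{h,\ |\sigma|\le s+1}L_{\alpha,h,\sigma}D_{h,\sigma}+R_\alpha,\qquad|\alpha|=s+1,\tag{4}$$

where $L_{\alpha,h,\sigma}$ has order at most $s+1-|\sigma|$ and $R_\alpha$ has order at most $s$.

For $g\in\mathcal F$, (4) reads $\partial^\alpha g=R_\alpha g$. Thus $g\in W^{t,2}_{\rm loc}$ implies $g\in W^{t+1,2}_{\rm loc}$, and $g$ is smooth. Its $s$-jet solves a homogeneous linear differential equation along every smooth path. Since $B$ is connected, the jet at one point determines $g$.

If the lowest nonzero Taylor term of $g$ at $x$ is $P$, of degree $d$, then that of $g\circ f^h$ at $f^{-h}(x)$ is $P(J_h\,\cdot)$. The latter is annihilated by every $\partial^\sigma$, so $P\in\mathcal P_d(x)$. Filtering $\mathcal F$ by the order of vanishing at $x$ gives the dimension bound.

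On a bounded Lipschitz domain, Nečas's inequality [13], [14] states that

$$\|u\|_t\le c\,(\|u\|_{t-1}+\|\nabla u\|_{t-1})$$

for every integer $t$ and $u\in W^{t,2}(B)$, with $c=c(t,B)$. Applying it $s+1$ times and then using (4), we obtain

$$\|g\|_0\le c'\Big(\sum_{h,\sigma}\|D_{h,\sigma}g\|_{-|\sigma|}+\|g\|_{-1}\Big),\qquad g\in L^2(B).\tag{5}$$

For $g\perp\mathcal F$, the last term can be dropped at the cost of a larger constant. Otherwise there are unit vectors $g_k\perp\mathcal F$ with all $D_{h,\sigma}g_k\to0$. The embedding $L^2(B)\subset W^{-1,2}(B)$ is compact, so a subsequence converges in $W^{-1,2}$. By (5) it converges in $L^2$, to a unit vector in $\mathcal F\cap\mathcal F^\perp$, which is impossible. Therefore

$$\operatorname{dist}(g,\mathcal F)\le c''\sum_{h,\sigma}\|D_{h,\sigma}g\|_{-|\sigma|}.$$

For additive $g$ and $\hat g$, we have $D_{0,\sigma}g=0$ and $D_{h,\sigma}g=D_{h,\sigma}(g-\hat g\circ f^{-h})$. Each $D_{h,\sigma}$ is bounded from $L^2$ to $W^{-|\sigma|,2}$, and (3) follows. ∎

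Call a symmetric multilinear form *$h$-split* if it vanishes whenever one argument lies in $E_{h,i}$ and another in $E_{h,j}$ with $i\neq j$. For disjoint views, $\mathcal P_d$ corresponds to the symmetric $d$-linear forms that are $h$-split for every $h$.

**Lemma 2.** *For a coupled trajectory, $\mathcal P_d=\{0\}$ for all $d\ge3$. Moreover, $\dim\mathcal P_2\le1$, and a nonzero element of $\mathcal P_2$ is nondegenerate.*

*Proof.* Let $T\ne0$ be a complex symmetric $d$-linear form, $d\ge2$, that is $h$-split for every $h$. Each $P=P_{h,i}$ satisfies

$$T(Pa,b,\dots)=T(Pa,Pb,\dots)=T(a,Pb,\dots).$$

So the kernel $\{a:T(a,\cdot,\dots,\cdot)=0\}$ is a proper common invariant subspace, and it must be zero. For $d=2$, this is nondegeneracy. If $T'$ is another such bilinear form, then $T'-\lambda T$ is singular for some $\lambda\in\mathbb C$, and hence zero.

For $d\ge3$, any two of the projections satisfy

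$$T(PP'a,b,c,\dots)=T(a,Pb,P'c,\dots)=T(P'Pa,b,c,\dots).$$

Since the kernel is zero, all the projections commute. They then have a common eigenvector, which contradicts coupling because $q\ge2$. ∎

The two lemmas give the first theorem.

**Theorem 1.** *Let the views be disjoint, let Assumption 1 hold, and let every trajectory from $\overline\Omega$ be coupled. Then*

$$\dim\mathcal F\le q+2,$$

*and (3) holds with a constant $\gamma>0$ depending only on $f$, $\Omega$, $H$ and the views. The elements of $\mathcal F$ that depend only on $x_{V_i}$ form a space of dimension at most $q_i+1$.*

*Proof.* By Lemma 2, Lemma 1 applies with $s=2$ and gives $\dim\mathcal F\le1+q+1$. Suppose that $g\in\mathcal F$ depends only on $x_{V_i}$ and has zero $1$-jet at $x$. Its quadratic term belongs to $\mathcal P_2(x)$ and is degenerate, so it vanishes. Hence $g=0$. ∎

**Remark 1.** If $g_1,\dots,g_n$ is an orthonormal basis in $L^2(B)$ of the span of any local liftings, then (3) gives

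$$\sum_j\mathcal E(g_j)^2\ge\gamma^2(n-q-2).$$

The average error therefore stays away from zero as the liftings grow. This is an error over the region $B$, so it is compatible with a zero residual on finitely many training snapshots.

### B. Forecasting the state

The controller in [1] needs the occupancy values themselves. For a nonempty bounded open set $O$ with $\overline O\subset\mathcal X$, define

$$\delta=\inf_{\Phi,K,C}\ \sum_{h=1}^{H+2}\|f^h-CK^h\Phi\|^2_{L^2(O)},$$

where the infimum is over local liftings of all dimensions and all matrices $K,C$. The count $q+2$ leaves room for one observable beyond the affine ones. The next lemma will show that, with three or more agents, this observable cannot enter the dynamics.

**Lemma 3.** *Consider a coupled trajectory with $p\ge3$. Let $\langle\cdot,\cdot\rangle$ be a nondegenerate symmetric bilinear form on $\mathbb R^q$, possibly indefinite, that is $h$-split for every $h$. For $0\le h\le H$, let $t_h\in\mathbb R^q$ and let $T_h$ be an $h$-split symmetric trilinear form. Suppose that for all $h,k$, with $u=t_k-t_h$,*

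$$T_h(a,b,c)=T_k(a,b,c)+\langle u,a\rangle\langle b,c\rangle+\langle u,b\rangle\langle a,c\rangle+\langle u,c\rangle\langle a,b\rangle.\tag{6}$$

*Then $t_0=\dots=t_H$.*

*Proof.* Orthogonality refers to $\langle\cdot,\cdot\rangle$. For each $h$, the spaces $E_{h,i}$ are mutually orthogonal and nondegenerate, and the $P_{h,i}$ are self-adjoint.

*Step 1: each difference $u=t_k-t_h$ lies in a single space $E_{h,i}$.* Assume $u\ne0$. Let $E=E_{k,j}$ be a summand that does not contain $u$. For $c\in E$, define operators $M_c$ and $L_c$ by

$$\langle M_ca,b\rangle=T_h(a,b,c)-\langle u,c\rangle\langle a,b\rangle,\qquad\langle L_ca,b\rangle=T_k(a,b,c).$$

Since $T_h$ is $h$-split, $M_c$ commutes with every $P_{h,i}$. Since $T_k$ is $k$-split, $L_c$ has range in $E$ and vanishes on $E^\perp$. By (6),

$$M_ca=L_ca+\langle u,a\rangle c+\langle a,c\rangle u .$$

Because $u\notin E$, some $a\in E^\perp$ has $\langle u,a\rangle=1$, and then $M_ca=c$. Choosing instead $a,c\in E$ with $\langle a,c\rangle=1$ gives $M_ca\in u+E$. The ranges of the $M_c$ therefore span $E+\mathbb Ru$, so this space is invariant under every $P_{h,i}$.

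Now choose $m$ with $P_{k,m}u\ne0$. As $p\ge3$, there are two further indices $j\ne l$, both different from $m$. Applying $P_{k,m}$ to a common element shows that

$$(E_{k,j}+\mathbb Ru)\cap(E_{k,l}+\mathbb Ru)=\mathbb Ru .$$

So $\mathbb Ru$ is invariant under every $P_{h,i}$, which proves the claim.

*Step 2: the differences span $\mathbb R^q$.* Suppose that $\Sigma=\{t_0,\dots,t_H\}$ has more than one point. The span of $\{t-t_h:t\in\Sigma\}$ is nonzero and does not depend on $h$. By Step 1 it is invariant under all the $P_{h,i}$, so coupling makes it $\mathbb R^q$. Put

$$G_{h,i}=\{t\in\Sigma\setminus\{t_h\}:t-t_h\in E_{h,i}\}.$$

Then $G_{h,i}-t_h$ spans $E_{h,i}$. In particular, every $G_{h,i}$ is nonempty.

*Step 3: descent.* Choose $G=G_{h,i}$ of smallest cardinality. Take $t_k\in G$ and set $u=t_k-t_h$. The vectors $t-t_k$ with $t\in G\cup\{t_h\}$ span the nondegenerate space $E_{h,i}$. One of them, say $v$, therefore has $\langle u,v\rangle\ne0$.

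For every $s\in\Sigma\setminus G$, Step 1 gives $s-t_h\perp E_{h,i}$. Hence

$$\langle s-t_k,v\rangle=-\langle u,v\rangle\ne0 .$$

By Step 1, $v$ lies in one summand $E_{k,j}$, and $s-t_k$ lies in one summand of the same decomposition. They are not orthogonal, so $s-t_k\in E_{k,j}$. It follows that $G_{k,l}\subseteq G\setminus\{t_k\}$ for any $l\ne j$, contradicting minimality. ∎

We can now state the main theorem. It does not require Assumption 1.

**Theorem 2.** *Let the views be disjoint, let $f$ be real analytic, and suppose that at least one trajectory $x(0),\dots,x(H)$ is coupled.*

*(a) If $p\ge3$, then $\delta=0$ if and only if $f$ is affine.*

*(b) If $p=2$ and $\delta=0$, then $f(x)=Ax+b+v\,\eta(x)$ for a matrix $A$, vectors $b,v$ and one scalar function $\eta$.*

*Proof.* An affine map is represented exactly by the raw pixels and a constant. Conversely, suppose that $\delta=0$ and that some component $f_a$ is not affine.

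For $1\le h\le H+2$, the components of $f^h$ are limits of additive functions in $L^2(O)$. Thus $\partial^\sigma f^h=0$ on $O$ for $\sigma\in\mathcal N$, and by analyticity on $\mathcal X$. Let $\mathcal G$ be the space of analytic functions $g$ on $\mathcal X$ with

$$\partial^\sigma(g\circ f^h)=0,\qquad0\le h\le H,\quad\sigma\in\mathcal N.$$

It contains the affine functions and the components of $f$ and $f^2$. The lowest Taylor term at $x^*=x(H)$ of a nonzero element of $\mathcal G$ lies in some $\mathcal P_d$. Lemma 2 therefore gives $\dim\mathcal G\le q+2$, so

$$\mathcal G=\operatorname{span}\{1,x_1,\dots,x_q,f_a\}.$$

This proves (b).

The operator $\mathcal K$ maps this basis into $\mathcal G$. It is injective on $\mathcal G$, because $f(\mathcal X)$ contains a neighborhood of $x^*$. So it is bijective on $\mathcal G$, and there are maps $\psi_h$ with components in $\mathcal G$ such that $\psi_h\circ f^h=\mathrm{id}$. Define coordinates near $x^*$ by

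$$z_h=J_h\big(\psi_h-x(H-h)\big),\qquad0\le h\le H.$$

Each $z_h$ vanishes at $x^*$ and has derivative $I$ there.

The elements of $\mathcal G$ with zero $1$-jet at $x^*$ form a line. Let $\eta$ span it. By Lemma 2, the Hessian $\langle\cdot,\cdot\rangle$ of $\eta$ at $x^*$ is nondegenerate and $h$-split for every $h$. The components of $z_h-z_0$ belong to this line, so

$$z_h=z_0+t_h\eta\tag{7}$$

for vectors $t_h$ with $t_0=0$. If $t_1=0$, then $\psi_1$ is an invertible affine map, and $\psi_1\circ f=\mathrm{id}$ makes $f$ affine. Hence $t_1\ne t_0$.

Near $x^*$, we have $\eta=(\eta\circ f^h)\big(x(H-h)+J_h^{-1}z_h\big)$. Since $\eta\in\mathcal G$, the expansion

$$\eta=\tfrac12\langle z_h,z_h\rangle+\tfrac16T_h(z_h,z_h,z_h)+O(\|z_h\|^4)$$

has an $h$-split cubic term $T_h$. By (7), $z_k=z_h+u\eta$ with $u=t_k-t_h$. Substituting this into the expansion in $z_k$ and comparing cubic terms gives

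$$T_h(z,z,z)=T_k(z,z,z)+3\langle u,z\rangle\langle z,z\rangle .$$

Polarization yields (6). For $p\ge3$, Lemma 3 now gives $t_1=t_0$, a contradiction. ∎

**Remark 2.** The obstruction comes from locality, since the centralized lifting $(x,f,\dots,f^{H+2})$ with a shift matrix is exact over this horizon. It can also be invisible in one-step tests of the state forecast. If the components of $f$ are additive, then lifting their summands gives zero one-step error. Finally, coupling cannot be omitted. The standard cascade $x_1^+=x_1+x_2^2$, $x_2^+=0.9x_2$ (see [7]), together with $x_3^+=x_3$, is linear in the local observables $x_1,x_2,x_2^2,x_3$.

### C. Overlapping fields of view

Overlap is treated in [1] as redundancy. With nonlinear liftings it also enlarges the model class, and the next theorem limits this gain. Let $r$ be the smaller of the largest view size and the largest number of views that share a cell.

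**Theorem 3.** *Let Assumption 1 hold. Suppose that the views are transversal, in the sense that $x\mapsto\big(x_{V_j},f^H(x)_{V_i}\big)$ has surjective derivative on $\overline\Omega$ for all $i,j$. Then (3) holds, each element of $\mathcal F$ is determined by its $2r$-jet at one point, and*

$$\dim\mathcal F\le\sum_{i=1}^p\binom{q_i+2r}{2r}.$$

*For every $r\ge1$, there are views and dynamics for which the order $2r$ cannot be lowered.*

*Proof.* Fix $x\in\overline B$ and put $S=\mathbb R[\xi]$. Let $\mathcal I_0$ and $\mathcal I_H$ be the ideals generated by the symbols in Lemma 1 with $h=0$ and $h=H$. Then $\mathcal I_0$ is the Stanley–Reisner ideal of the simplicial complex $\Delta$ whose faces are the subsets of views. The ideal $\mathcal I_H$ differs from it by a linear change of variables.

By Hochster's formula [15], the Castelnuovo–Mumford regularity of $S/\mathcal I_0$ is the largest $d$ such that some induced subcomplex $\Delta_Z$ has nonzero reduced real homology in degree $d-1$. The dimension of $\Delta_Z$ is less than the largest view size. By the nerve lemma, $\Delta_Z$ has the homology of the nerve of the sets $V_i\cap Z$, whose dimension is less than the largest number of views sharing a cell. Both quotients therefore have regularity at most $r$.

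A common complex zero of the two ideals is a vector $\xi$ supported in some $V_i$ with $J_H^\top\xi$ supported in some $V_j$. Transversality forces $\xi=0$. Hence $S/(\mathcal I_0+\mathcal I_H)$ and $\operatorname{Tor}_1^S(S/\mathcal I_0,S/\mathcal I_H)$ have finite length.

Caviglia [16] proved that finitely generated graded $S$-modules satisfy

$$\operatorname{reg}(M\otimes N)\le\operatorname{reg}M+\operatorname{reg}N$$

whenever $\operatorname{Tor}_1^S(M,N)$ has Krull dimension at most one. The regularity of a module of finite length is its highest nonzero degree. So $\mathcal I_0+\mathcal I_H$ contains all forms of degree $2r+1$, and $\mathcal P_{2r+1}(x)=\{0\}$. Lemma 1 applies, and counting the monomials supported in a view gives the dimension bound.

For sharpness, take $q=2r$, $H=1$, and all $r$-element sets as views. Let $f(x)=Rx$, with $\Omega$ a ball centered at the origin and $R$ a generic rotation. All $r\times r$ minors of $R$ are nonzero, which gives transversality. The function $\|x\|^{2r}$ is additive and invariant, and its $(2r-1)$-jet at the origin is zero. ∎

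## IV. Analytical Case Studies

### A. Coupling on an occupancy grid

Consider a rectangular grid cut into $p\ge2$ vertical strips of width $w\ge2$, one per agent. A matrix is *nearest-neighbor* if its entry $(a,b)$ vanishes unless the cells $a$ and $b$ are equal or adjacent.

**Proposition 1.** *For $H\ge w+2$, every sequence of $H$ nearest-neighbor matrices outside a proper algebraic subset is coupled.*

*Proof.* By Burnside's theorem, coupling is certified by a nonzero determinant formed from $q^2$ products of the $P_{h,i}$. This determinant is rational in the entries of the $A_k$. One coupled sequence therefore suffices, and by appending identity matrices we may take $H=w+2$.

*One row.* Number the cells $1,\dots,pw$. The boundary pairs $(b,b+1)$, with $b=iw$ and $1\le i<p$, are disjoint. Let $A_1$ rotate each pair by $\theta\in(0,\pi/2)$ and fix the other cells. Let

$$A_2=\dots=A_{w+1}=M=I-\Gamma/5,$$

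where $\Gamma$ is the adjacency matrix. The Neumann series shows that $M^{-1}$ has positive entries.

Suppose that $U_0\ne\{0\}$ and all $U_k=A_kU_{k-1}$, $k\le w+1$, are split. Then $U_1$ is invariant under $\Pi_i$ and $\Pi_i'=A_1\Pi_iA_1^{-1}$. The product $\Pi_i\Pi_i'\Pi_{i+1}$ is a nonzero multiple of $\mathbf e_b\mathbf e_{b+1}^\top$. So $U_1$ is invariant under this matrix and, likewise, under its transpose.

Take a nonzero $y\in U_1$ supported in one strip $i$. By symmetry, assume $i<p$. Each multiplication by $M$ moves the rightmost nonzero entry one cell to the right. For some $1\le k\le w$, the vector $\Pi_{i+1}M^ky$ is therefore a nonzero multiple of $\mathbf e_{iw+1}$. Thus $U_1$ contains the positive vector $M^{-k}\mathbf e_{iw+1}$, and hence contains $\mathbf e_b$ and $\mathbf e_{b+1}$ for every boundary pair.

Applying $M$ and splitting shows inductively that $U_{k+1}$ contains $\mathbf e_{b-k},\dots,\mathbf e_{b+1+k}$ for $k\le w-1$. So $U_w$ is the whole space.

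*Several rows.* Use these $w+1$ steps in every row, with a different angle in each. The rows are simple modules for the projections. They are pairwise nonisomorphic, since on a row $\operatorname{tr}(\Pi_1\Pi_1')=w-\sin^2\theta$. If all $U_k$ are split, then $U_{w+1}$ is consequently the coordinate subspace of a union $Z$ of rows.

Let $A_{w+2}=\tilde M=I-\tilde\Gamma/5$, where $\tilde\Gamma$ is the adjacency matrix of the whole grid. Suppose that $Z$ is nonempty and proper. Then $U_{w+2}$ is the graph of $\tilde M_{Z^cZ}(\tilde M_{ZZ})^{-1}$. Choose two adjacent rows, one in $Z$ and one outside it. All entries of this matrix between those rows are negative, including entries between different strips. The graph is therefore not split. ∎

Every such sequence occurs for a polynomial map with nearest-neighbor dependence, by Hermite interpolation along $x(k)=(k,\dots,k)$. If the three $300$-cell views of [1] are taken to be strips, then $w=10$ and $H=12$ suffices. For any analytic dynamics with one coupled $12$-step trajectory, Theorem 2 shows that the $14$-step forecasts can be made arbitrarily accurate only if the dynamics are affine.

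### B. Attaining the bound $q+2$

**Proposition 2.** *For every partition into $p\ge2$ views and every $H\ge q^2$, there is a rotation $f(x)=Rx$ whose trajectories are all coupled and for which $q+2$ independent observables are forecast exactly.*

*Proof.* For any rotation, the additive functions $1,x_1,\dots,x_q,\|x\|^2$ span a Koopman-invariant space. It remains to arrange coupling.

Choose orthonormal eigenvectors $u_j,\bar u_j$ with eigenvalues $e^{\pm\mathrm i\theta_j}$, together with a fixed vector if $q$ is odd. Take the $\theta_j$ and $\pi$ rationally independent. The conjugates of $\Pi_1$ under $SO(q)$ span the real symmetric matrices. After a generic rotation of the eigenbasis, all entries of $\Pi_1$ in that basis are therefore nonzero.

By the Cayley–Hamilton theorem, the complex span of $R^h\Pi_1R^{-h}$, $0\le h\le H$, is invariant under conjugation by $R$. The eigenvalues $e^{\pm2\mathrm i\theta_j}$ of this conjugation are simple, so the span contains $u_j\bar u_j^*$ and $\bar u_ju_j^*$. Their products, together with $I$, give all the eigenprojections of $R$. Multiplying $\Pi_1$ by these on both sides gives every matrix unit. ∎

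These observables are the analogues of mass, momentum and energy, the collision invariants of kinetic theory.

**Remark 3.** The constant $\gamma$ in Theorem 1 comes from compactness and is not explicit. It can be computed in the following Gaussian variant. Take one cell per agent, $H=1$, a normalized Hadamard matrix $R$, and the standard Gaussian measure in (2).

The Hermite polynomials satisfy $\mathbb E[\mathrm{He}_d((Rx)_a)\mid x_b]=R_{ab}^d\,\mathrm{He}_d(x_b)$. The best additive forecast thus acts on coefficients of degree $d$ through the entrywise $d$-th power of $R^\top$. For $d=2$, this is the projection onto the all-ones vector. For $d\ge3$, its norm is at most $1/q$. Hence (3) holds with $\mathcal F=\operatorname{span}\{1,x_1,\dots,x_q,\|x\|^2\}$ and $\gamma^2=1-q^{-2}$. For additive observables orthogonal to $\mathcal F$, the best forecast is barely better than zero.

### C. A nonlinear exception for two agents

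**Proposition 3.** *For $p=2$ and all $q_1,q_2\ge1$, there is a nonaffine analytic system whose trajectories are all coupled for $H\ge q$, and whose state is forecast exactly at every horizon with $n_i=q_i+1$.*

*Proof.* Place positive masses $m_0,\dots,m_q$ of total one on a ring, and let $m_a^+=m_{a+1}$, with indices modulo $q+1$. The first agent observes $x_a=\log(m_a/m_0)$ for $1\le a\le q_1$. The second observes $x_a=\log m_a$ for $a>q_1$. This division of a probability vector is familiar from Dirichlet neutrality [17].

These are analytic coordinates with range $\mathcal X=\{x:\sum_{a>q_1}e^{x_a}<1\}$, and

$$\log m_0=\log\Big(1-\sum_{a>q_1}e^{x_a}\Big)-\log\Big(1+\sum_{1\le a\le q_1}e^{x_a}\Big).$$

The map $f$ is not affine, since $f_q=\log m_0$.

Let each agent lift its cells and its own logarithmic term. Then $\ell=(\log m_a)_{a=0}^q$ equals $L\Phi$ for a surjective matrix $L$. Also $x=C_0\ell$ for a matrix $C_0$, and $\ell^+=S\ell$ for the cyclic shift $S$. If $L^\dagger$ is a right inverse of $L$, then $K=L^\dagger SL$ and $C=C_0L$ give $CK^h\Phi=f^h$ for all $h$.

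To verify coupling, identify a tangent vector at the final state with $\phi=(\dot m_a/m_a)_a$, so that $\sum_am_a\phi_a=0$. Use the inner product $\sum_am_a\phi_a\bar\phi'_a$. The first agent's directions are the vectors supported on $\{0,\dots,q_1\}$. The second agent's directions are those constant on this set, and they form the orthogonal complement. Hence the $P_{h,1}$, $0\le h\le q$, are the orthogonal projections $Q_s$ onto the tangent vectors supported on $\{s,\dots,s+q_1\}$, for all $s$.

Put $I_s=\{s+1,\dots,s+q_1\}$, write $m(I)=\sum_{a\in I}m_a$, and define

$$v_s=\frac{\mathbf 1_{\{s\}}}{m_s}-\frac{\mathbf 1_{I_s}}{m(I_s)} .$$

The range of $Q_s$ is the orthogonal sum of $\mathbb Cv_s$ and the tangent vectors supported on $I_s$. The latter lie in the range of $Q_{s+1}$, while $v_s$ does not. So $Q_s(I-Q_{s+1})Q_s$ is a nonzero multiple of the projection onto $v_s$. A common invariant subspace therefore contains $v_s$ or is orthogonal to it.

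The inner product of $v_s$ and $v_{s+1}$ is

$$-\frac1{m(I_s)}\Big(1-\frac{m(I_s\cap I_{s+1})}{m(I_{s+1})}\Big)<0,$$

so the same alternative holds for every $s$. Finally, the $v_s$ span the tangent space. Indeed, if $\phi$ is orthogonal to all of them, then each $\phi_s$ is a positive weighted average over $I_s$, which contains $s+1$. The maximum principle makes $\phi$ constant, and hence zero. The invariant subspace is thus trivial. ∎

## V. Conclusion

For coupled dynamics and disjoint views, local liftings of any size forecast at most $q+2$ independent observables exactly. With analytic dynamics and three or more agents, they forecast the state to arbitrary accuracy for $H+2$ steps only when the dynamics are affine. These limits hold for every Koopman matrix, so more data and better consensus iterations cannot remove them.

Richer liftings may still reduce a nonzero error. The results also concern linear readouts of instantaneous measurements on open sets of states. They do not cover delay coordinates, re-lifting between steps, or scenes confined to a lower-dimensional set.

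## References

[1] A. Azarbahram, S. Liu, and G. P. Incremona, "Distributed Koopman operator learning for perception and safe navigation," arXiv:2511.22368, 2025.

[2] M. O. Williams, I. G. Kevrekidis, and C. W. Rowley, "A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition," *J. Nonlinear Sci.*, vol. 25, 2015.

[3] M. Korda and I. Mezić, "On convergence of extended dynamic mode decomposition to the Koopman operator," *J. Nonlinear Sci.*, vol. 28, 2018.

[4] B. Heersink, M. A. Warren, and H. Hoffmann, "Dynamic mode decomposition for interconnected control systems," arXiv:1709.02883, 2017.

[5] S. P. Nandanoori et al., "Data-driven distributed learning of multi-agent systems: A Koopman operator approach," in *Proc. IEEE CDC*, 2021.

[6] T. Hauser and J. Hölz, "Entropy based lower dimension bounds for finite-time prediction of dynamic mode decomposition algorithms," arXiv:2504.20269, 2025.

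[7] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.

[8] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290, 2026.

[9] C. Peng, Q. Zhu, X. Shen, and Y. Zhu, "Online joint state and topology estimation for nonlinear networks with closed-loop error guarantees," arXiv:2606.17797, 2026.

[10] J. V. Pereira and L. Pirio, *An Invitation to Web Geometry*, arXiv:1107.0595, 2011.

[11] A. Hénaut, "Formes différentielles abéliennes, bornes de Castelnuovo et géométrie des tissus," *Comment. Math. Helv.*, vol. 79, 2004.

[12] D. K. Harrison, "A Grothendieck ring of higher degree forms," *J. Algebra*, vol. 35, 1975.

[13] J. Nečas, "Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivité des formes formellement positives," in *Équations aux Dérivées Partielles*, Presses de l'Université de Montréal, 1966.

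[14] C. Amrouche and V. Girault, "Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension," *Czechoslovak Math. J.*, vol. 44, 1994.

[15] E. Miller and B. Sturmfels, *Combinatorial Commutative Algebra*. Springer, 2005.

[16] G. Caviglia, "Bounds on the Castelnuovo–Mumford regularity of tensor products," *Proc. Amer. Math. Soc.*, vol. 135, 2007.

[17] R. J. Connor and J. E. Mosimann, "Concepts of independence for proportions with a generalization of the Dirichlet distribution," *J. Amer. Statist. Assoc.*, vol. 64, 1969.
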